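\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\mb}{\mathbf}

\title{Excited-state energies in polynomial time\\ by oversampled randomized subspace iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace iteration with repeated random sparsification can estimate several eigenvalues of a many-body matrix, but its cost has not been shown to be polynomial in the number of particles. We prove such a guarantee for an oversampled, restarted version of the method. For stoquastic spin-flip Hamiltonians on $N$ spins whose ground states are smooth, mix uniformly, and have computable amplitude ratios, the lowest $k$ excitation energies are found to accuracy $\delta$ in $(Nk)^C\delta^{-2-\zeta}$ operations, for every $k\le 2^N$ and any fixed $\zeta>0$. No separation between excited levels is required, and no trial excited states need be supplied. The exponent $2$ is optimal, and deterministic methods need exponentially many matrix queries. Combined with path sampling, the same estimator computes the lowest $k$ energies of every uniformly gapped ferromagnetic transverse-field Ising model, on any graph, in time polynomial in $N$, $k$, and $1/\delta$.
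\end{abstract}

\noindent\textbf{Key words.} eigenvalues, subspace iteration, quantum Monte Carlo, excited states, Glauber dynamics

\noindent\textbf{AMS subject classifications.} 65F15, 65C05, 68W20, 82B20

\section{Introduction}

A system of $N$ interacting spins is described by a matrix of order $n=2^N$. Its excitation energies, or its relaxation rates, are eigenvalues of this matrix. An algorithm scales to large systems only if its cost is polynomial in $\log n$, so it must work without forming a dense vector.

Repeated random sparsification is designed for this situation \cite{LW}. Greene, Webber, Berkelbach, and Weare \cite{GWBW} extended it from one eigenvalue to several by combining subspace iteration with pivotal compression and an estimator built from linear functions of the iterates. Their method needs a good trial subspace as input, its analysis assumes ergodicity, and its estimates retain a bias at fixed sparsity. They asked for a priori error bounds and for a description of the problems on which the approach succeeds.

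The available guarantees do not give polynomial cost for excited states. The analyses in \cite{LW,LuWang} concern one eigenvalue, and \cite{WW} concerns linear systems. The recent bound of Haj{\l}asz, Musco, Weare, and Webber \cite{HMWW} applies to a compressible leading eigenvector. Moreover, excited states change sign even when the Hamiltonian is \emph{stoquastic}, meaning that its off-diagonal entries are nonpositive. Computing excited energies of general stoquastic Hamiltonians is QMA-hard \cite{JGL}. Efficient algorithms are known for certain low-energy spaces in one dimension \cite{ALVV} and for the ground energy of ferromagnetic transverse-field Ising models \cite{Bravyi}.

This article proves that the lowest $k$ eigenvalues can be computed at a cost polynomial in $N$, $k$, and the inverse accuracy for a broad class of interacting systems. Theorem~\ref{thm:main} gives an a priori bound for a randomized subspace iteration with pivotal compression. It covers, for example, the spectrum of Ising Glauber dynamics throughout the tree uniqueness regime. Theorem~\ref{thm:tfim} treats every uniformly gapped ferromagnetic transverse-field Ising model, given only its couplings and a lower bound on the gap. To our knowledge, these are the first fully polynomial guarantees for arbitrary $k$ in either family.

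The method rests on a comparison of two rates. In imaginary time $u$, the relative statistical error at excitation energy $\omega$ grows like $e^{\omega u}$. If the trial space captures all states up to energy $(R+1)\omega$, the systematic error decays like $e^{-R\omega u}$. Accuracy $\delta$ is then reached when the noise has grown only by $\delta^{-1/R}$. We show that an explicit trial space with this property has only polynomially more than $k$ columns.

Several ingredients have precedents. Estimating excited states from matrices of time correlations goes back to \cite{CB,LuscherWolff} and was applied to spin dynamics in \cite{NB}. Error analyses of such estimators appear in \cite{VAC} and, under positivity or Lyapunov conditions, in \cite{FK}. The closest work to our analysis of the trial space is by Chandrasekaran, Gaitonde, Moitra, and Vasilyan \cite{CGMV}. They use noise operators to obtain low-degree approximations, and product-like bounds on all Glauber eigenvalues, for high-temperature Ising models and bounded-degree graphical models. For those models, Section~\ref{sec:trial} should be regarded as a version of their results. The squared amplitude of a quantum ground state generally belongs to neither class, so we give a complete proof under hypotheses that it does satisfy.

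Section~\ref{sec:det} defines the class of matrices and the deterministic iteration. Section~\ref{sec:comp} recalls pivotal compression, and Section~\ref{sec:rand} states the algorithm and its guarantee. Section~\ref{sec:theory} contains the analysis. Section~\ref{sec:apps} treats classical and quantum Ising models, and Section~\ref{sec:disc} discusses limitations. Lower bounds appear in Appendix~\ref{sec:lower}.

Our notation is as follows.
\begin{itemize}
\item For $x\in\{-1,1\}^N$, $x^i$ is $x$ with spin $i$ flipped, $x_S$ is its restriction to $S$, and $x_{-i}$ omits spin $i$. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$.
\item Monomials are $\chi_S(x)=\prod_{i\in S}x_i$, and derivatives are $\partial_if(x)=\frac12x_i(f(x)-f(x^i))$.
\item Unless otherwise indicated, $\E$, $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ refer to the distribution $\pi$ defined below. Subscripted norms are the usual vector norms and their induced matrix norms.
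\item We set $n_D=\sum_{j\le D}\binom Nj$ and $d_k=\min\{D:n_D\ge k\}$.
\item Positive constants $c,C$ may change between occurrences. They depend only on the fixed parameters $L$, $\zeta$, and $\gamma$ introduced below.
\end{itemize}

\section{An oversampled deterministic subspace iteration}\label{sec:det}

Let $\mb H$ be a real symmetric matrix indexed by $\{-1,1\}^N$. Assume that $\mb H_{x,x^i}<0$ and that all other off-diagonal entries vanish. Denote the eigenvalues by $E_1<E_2\le\dots\le E_n$ and the excitation energies by $\omega_j=E_j-E_1$. Let $\psi$ be the positive unit ground state, and set
\[
\pi=\psi^2,\qquad W=\log\pi,\qquad c_i(x)=-\mb H_{x,x^i}\,\frac{\psi(x^i)}{\psi(x)}.
\]
Conjugating $\mb H-E_1\mb I$ by $\operatorname{diag}(\psi)$ gives the operator
\[
\cL f(x)=\sum_{i=1}^Nc_i(x)\bigl(f(x)-f(x^i)\bigr),
\]
which is self-adjoint on $L^2(\pi)$ and has eigenvalues $\omega_j$. Every reversible spin-flip dynamics with positive rates arises in this way.

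For $L\ge2$, we call $\mb H$ \emph{$L$-regular} if the following conditions hold.
\begin{enumerate}
\item[(R1)] The rates satisfy $L^{-1}\le c_i(x)\le L$.
\item[(R2)] For every $x$, the matrix with entries $W_{ij}(x)=\partial_i\partial_jW(x)$ has spectral norm at most $L$.
\item[(R3)] For every $f$, every set $S$, and every value of $x_S$,
\[
\Var(f\mid x_S)\le L\sum_{i\notin S}\E\bigl[(\partial_if)^2\mid x_S\bigr].
\]
\end{enumerate}
The first two conditions bound the interactions without requiring them to be weak. The third is a Poincar\'e inequality that persists when spins are fixed.

We record some immediate consequences. By (R1) and detailed balance, every conditional probability of one spin given any others is at least $b=1/(1+L^2)$. The corresponding conditional variances are also at least $b$. Applying (R3) to linear functions gives
\begin{equation}\label{eq:cov}
\|\Cov(x\mid x_S)\|_2\le L.
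\end{equation}
Put $\cE(f)=\sum_i\|\partial_if\|^2$. Since $\langle f,\cL f\rangle=2\sum_i\E[c_i(\partial_if)^2]$, we have
\begin{equation}\label{eq:forms}
\tfrac2L\,\cE(f)\le\langle f,\cL f\rangle\le2L\,\cE(f),\qquad \omega_2\ge 2L^{-2}.
\end{equation}
Gershgorin's theorem gives $\omega_n\le2LN$.

Set $\varepsilon=1/(4LN)$ and $\mb T=\mb I-\varepsilon\cL$. The transpose $\mb A=\mb T^*$ is column stochastic, has $N+1$ nonzero entries per column, and has eigenvalues $\lambda_j=1-\varepsilon\omega_j\in[\frac12,1]$. Let $\mb U$ be the matrix whose $\ell=n_D$ columns are the monomials $\chi_S$ with $|S|\le D$. Its entries are evaluated only when needed. The deterministic iteration is
\[
\mb X^{(0)}=\operatorname{diag}(\pi)\mb U,\qquad \mb X^{(i+1)}=\mb A\mb X^{(i)}.
\]
It produces the $\ell\times\ell$ matrices $\mb J=\mb U^*\mb X^{(t)}$ and $\mb K=\mb U^*\mb X^{(t+1)}$, with entries
\begin{equation}\label{eq:JK}
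\mb J_{SS'}=\langle\chi_S,\mb T^t\chi_{S'}\rangle,\qquad
\mb K_{SS'}=\langle\chi_S,\mb T^{t+1}\chi_{S'}\rangle.
\end{equation}
Given symmetric approximations $\widehat{\mb J}$ and $\widehat{\mb K}$ and a shift $\sigma>0$, we obtain estimates $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ from
\begin{equation}\label{eq:pencil}
\widehat{\mb K}\mb w=\hat\lambda\,(\widehat{\mb J}+\sigma\mb I)\mb w.
\end{equation}

This is the projected estimator of \cite{GWBW}, with three changes. The block size $\ell$ exceeds the number of requested eigenvalues. The iteration stops at a prescribed time and is never orthogonalized. Lastly, the shift suppresses directions in which the signal has fallen below the noise.

\section{Stochastic compression}\label{sec:comp}

We use the pivotal compression $\Phi$ of \cite{GWBW}. A vector $\mb z$ with at most $m$ nonzero entries is left unchanged. Otherwise, choose $\theta>0$ so that $\sum_x\min\{1,|\mb z_x|/\theta\}=m$. Entries of magnitude at least $\theta$ are retained. Each remaining entry is replaced by $\operatorname{sgn}(\mb z_x)\theta\xi_x$, where $\xi_x\in\{0,1\}$ has mean $|\mb z_x|/\theta$. The variables $\xi_x$ are drawn by pivotal sampling \cite{DT}, under which their sum is constant and their pairwise covariances are nonpositive \cite{DJR}. In particular,
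\[
\E\,\Phi(\mb z)=\mb z,\qquad \|\Phi(\mb z)\|_1=\|\mb z\|_1,\qquad \theta\le\|\mb z\|_1/m,
\]
and $\Phi(\mb z)$ has at most $m$ nonzero entries. Matrices are compressed column by column, with fresh randomness at every application.

\section{Randomized subspace iteration}\label{sec:rand}

Algorithm~\ref{alg:main} first obtains a sparse representation of $\pi$ by randomized power iteration. It then propagates the whole block and averages over independent runs. Its only access to the problem is through the rates $c_i(x)$, or equivalently the columns of $\mb A$.

\begin{algorithm}[ht]
\caption{Oversampled randomized subspace iteration}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} degree $D$, times $t_0$ and $t$, shift $\sigma$, sparsity $m$, number of runs $r$
\For{each of $r$ independent runs}
\State Set $\mb p$ to a fixed standard basis vector and repeat $\mb p\gets\mb A\Phi(\mb p)$ for $t_0$ steps
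\State Set $\mb X^{(0)}=\operatorname{diag}(\mb p)\mb U$
\State Compute $\mb X^{(i+1)}=\mb A\Phi(\mb X^{(i)})$ for $i=0,\dots,t$
\State Record $\mb U^*\mb X^{(t)}$ and $\mb U^*\mb X^{(t+1)}$
\EndFor
\State Let $\widehat{\mb J}$ and $\widehat{\mb K}$ be the symmetric parts of the respective averages, and solve \eqref{eq:pencil}
\State \textbf{Return:} $\hat\omega_j=(1-\hat\lambda_j)/\varepsilon$ for $1\le j\le k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix $L\ge2$ and $0<\zeta\le1$. There is a constant $C=C(L,\zeta)$ with the following property. Let $\mb H$ be $L$-regular, $2\le k\le2^N$, and $0<\delta<1$. One can choose $D,t_0,t,\sigma$ and a number $M$, depending only on $L,\zeta,N,k,\delta$, such that $\ell\le(Nk)^C$ and, whenever $mr\ge M$, Algorithm~\ref{alg:main} satisfies
\[
\mathrm P\bigl\{\omega_j\le\hat\omega_j\le\omega_j+\delta\ \text{ for all }1\le j\le k\bigr\}\ge\tfrac9{10}.
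\]
For any $1\le m\le M$ and $r=\lceil M/m\rceil$, the algorithm uses at most
\[
(Nk)^C\,\delta^{-2-\zeta}
\]
arithmetic operations and rate evaluations, followed by one eigenvalue problem of order $\ell$.
\end{theorem}

The eigenvalues may be repeated or arbitrarily close, including $\omega_k$ and $\omega_{k+1}$. Any accuracy can be reached at any fixed sparsity $m$. The theorem also applies where sparse approximation is impossible: since $\pi(x)\le(1-b)^N$, a unit vector with $m$ nonzero entries has squared overlap at most $m(1-b)^N$ with $\psi$.

\section{Theoretical analysis}\label{sec:theory}

Throughout this section, $\mb H$ is $L$-regular. We first show that a trial space of polynomial size captures all the relevant states. We then bound the effect of errors in $\mb J$ and $\mb K$, and finally bound the errors caused by compression.

\subsection{Analysis of the trial space}\label{sec:trial}

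Let $P_D$ be the orthogonal projection in $L^2(\pi)$ onto polynomials of degree at most $D$.

\begin{proposition}\label{prop:jackson}
For every $f$ and every integer $D\ge0$,
\[
\|f-P_Df\|^2\le\frac{C}{D+1}\,\cE(f).
\]
\end{proposition}

The proof follows the amount of $f$ that is visible from a random set of spins. Let $S$ contain each index independently with probability $p=1-q$, and write $\E_S$ for the average over $S$. Define
\[
f_S=\E[f\mid x_S],\qquad g_i^S=f_{S+i}-f_S,\qquad \phi(p)=\E_S\|f_S\|^2.
\]
For $0<p<1$, differentiation and orthogonality give
\[
\phi'(p)=\frac1q\,\E_S\sum_{i\notin S}\|g_i^S\|^2.
\]
The effect of dependence between spins is measured by
\[
\kappa(p)=\frac1{q^2}\,\E_S\sum_{i,j\notin S,\ i\ne j}\langle g_i^S,g_j^S\rangle,
\]
which vanishes for product measures. Inequality \eqref{eq:cov} gives $\kappa\le Cq^{-1}\phi'$. We need a coefficient that is integrable on $(0,1)$, and (R2) provides one.

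\begin{lemma}\label{lem:kappa}
For $0<p<1$, we have $\kappa(p)\le C(pq)^{-1/2}\phi'(p)$.
\end{lemma}

\begin{proof}
Let $\bar x_i=\E[x_i\mid x_{-i}]=\tanh(\partial_iW)$ and $\mb B_{ij}=\partial_j\bar x_i$. The entry $\mb B_{ij}$ depends on neither $x_i$ nor $x_j$, and $\mb B_{ii}=0$. Taylor's theorem gives
\[
|\mb B_{ij}-(1-\bar x_i^2)W_{ij}|\le W_{ij}^2.
\]
By (R2), the matrix $(W_{ij}^2)$ has row and column sums at most $L^2$. Hence $\|\mb B(x)\|_2\le L+L^2$ for all $x$.

For $i\notin S$, write $g_i^S=a_i^S(x_i-\E[x_i\mid x_S])$, where $a_i^S=\partial_if_{S+i}$ is a function of $x_S$. Set
\[
\alpha=\E_S\sum_{i\notin S}\|a_i^S\|^2\le q\phi'(p)/b,
\]
and introduce
\[
g=\sum_{i\notin S}g_i^S,\qquad z=\sum_{i\notin S}a_i^S\bigl(\bar x_i-\E[x_i\mid x_S]\bigr).
\]
Both functions have conditional mean zero given $x_S$. Since $x_i-\bar x_i$ is orthogonal to every function of $x_{-i}$,
\[
\langle g-z,g\rangle=\sum_{i\notin S}\E\bigl[(a_i^S)^2(1-\bar x_i^2)\bigr]\le\sum_{i\notin S}\|g_i^S\|^2.
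\]
It follows that $q^2\kappa\le\E_S\langle z,g\rangle$. By (R3), $\E_S\|g\|^2\le L\alpha$ and $\|z\|^2\le L\sum_{j\notin S}\|\partial_jz\|^2$. By Cauchy--Schwarz, the lemma therefore follows from
\begin{equation}\label{eq:goal}
\E_S\sum_{j\notin S}\|\partial_jz\|^2\le C\,\frac qp\,\alpha,
\qquad\text{where}\quad\partial_jz=\sum_{i\notin S+j}a_i^S\,\mb B_{ij}.
\end{equation}

To prove \eqref{eq:goal}, fix $x_S$ and distinct $i,j\notin S$. Put $\beta_{ij}^\pm=\mathrm P(x_j=1\mid x_S,x_i=\pm1)$, and write $a_i^{S+j}(\pm)$ for the value of $a_i^{S+j}$ at $x_j=\pm1$. Averaging $f_{S+i+j}$ over $x_j$ gives
\[
a_i^S=\beta_{ij}^+a_i^{S+j}(+)+(1-\beta_{ij}^+)a_i^{S+j}(-)+(\beta_{ij}^+-\beta_{ij}^-)a_j^{S+i}(-).
\]
The probability $\mathrm P(x_j=1\mid x_S)$ lies between $\beta_{ij}^-$ and $\beta_{ij}^+$. Thus
\begin{equation}\label{eq:split}
a_i^S=\E[a_i^{S+j}\mid x_S]+\rho_{ij},\qquad
\rho_{ij}^2\le3(\beta_{ij}^+-\beta_{ij}^-)^2\sum_\pm\bigl(a_i^{S+j}(\pm)^2+a_j^{S+i}(\pm)^2\bigr).
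\end{equation}
Furthermore, $\beta_{ij}^+-\beta_{ij}^-=\Cov(x_i,x_j\mid x_S)/\Var(x_i\mid x_S)$, so \eqref{eq:cov} yields
\[
\sum_{i\notin S+j}(\beta_{ij}^+-\beta_{ij}^-)^2\le L^2/b^2.
\]

Insert \eqref{eq:split} into $\partial_jz$. Apply Jensen's inequality to the sum of the conditional expectations, and Cauchy--Schwarz over $i$ to the sum of the remainders. The sum of a nonnegative function over the two values of one spin is at most $b^{-1}$ times its conditional mean given all other spins. Since $\mb B_{ij}$ does not depend on $x_i$ or $x_j$, we obtain
\begin{equation}\label{eq:three}
\|\partial_jz\|^2\le C\Bigl\|\sum_{i\notin S+j}a_i^{S+j}\mb B_{ij}\Bigr\|^2
+C\sum_{i\notin S+j}\Bigl(\|a_i^{S+j}\mb B_{ij}\|^2+\|a_j^{S+i}\mb B_{ij}\|^2\Bigr).
\end{equation}
For any function $F$,
\begin{equation}\label{eq:shift}
\E_S\sum_{j\notin S}F(S+j,j)=\frac qp\,\E_S\sum_{j\in S}F(S,j).
\end{equation}
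Sum \eqref{eq:three} over $j\notin S$, average over $S$, and use \eqref{eq:shift}, interchanging $i$ and $j$ in the last term. The result is at most
\[
C\,\frac qp\,\E_S\,\E\Bigl[\sum_{j\in S}\Bigl(\sum_{i\notin S}a_i^S\mb B_{ij}\Bigr)^2
+\sum_{i\notin S}(a_i^S)^2\sum_{j\in S}(\mb B_{ij}^2+\mb B_{ji}^2)\Bigr].
\]
The bracket is at most $3\|\mb B\|_2^2\sum_{i\notin S}(a_i^S)^2$, which proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:jackson}]
For nonzero $f$, define $\nu(p)=p\phi'(p)/\phi(p)$. We first show that $\nu$ can decrease by at most a constant factor.

For distinct $i,j\notin S$, set $e_{ij}=f_{S+i+j}-f_{S+i}-f_{S+j}+f_S$. The function $g_j^S+e_{ij}=f_{S+i+j}-f_{S+i}$ is orthogonal to $g_i^S$. By symmetry,
\[
\langle g_i^S,e_{ij}\rangle=\langle g_j^S,e_{ij}\rangle=-\langle g_i^S,g_j^S\rangle.
\]
The second difference of $S\mapsto\|f_S\|^2$ is $\|g_j^S+e_{ij}\|^2-\|g_j^S\|^2$. Consequently,
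\[
\phi''=\frac1{q^2}\,\E_S\sum_{i,j\notin S,\ i\ne j}\bigl(\|e_{ij}\|^2-2\langle g_i^S,g_j^S\rangle\bigr).
\]
Let $Y_S=\sum_{i\in S}(f_S-f_{S-i})$. Using \eqref{eq:shift} and $\langle g_i^S+e_{ij},g_j^S+e_{ij}\rangle=\|e_{ij}\|^2-\langle g_i^S,g_j^S\rangle$, we find
\[
\E_S\langle Y_S,f_S\rangle=p\phi',\qquad
\E_S\|Y_S\|^2=p\phi'+p^2\phi''+p^2\kappa.
\]
Cauchy--Schwarz gives $(p\phi')^2\le\phi\,(p\phi'+p^2\phi''+p^2\kappa)$. Rearranging and applying Lemma~\ref{lem:kappa},
\[
\nu'\ge-p\kappa/\phi\ge-C(pq)^{-1/2}\nu.
\]
The coefficient is integrable, so $\nu(p)\ge c\,\nu(0+)$ on $(0,1)$.

Apply this conclusion to $u=f-P_Df$, which we may assume is nonzero. We have $u_S=0$ for $|S|\le D$. The polynomial $\phi$ associated with $u$ therefore vanishes to order at least $D+1$ at zero, and $\nu(0+)\ge D+1$. Define the self-adjoint operators $Q_pf=\E_Sf_S$. Integrating the bound on $\nu$ gives the first inequality below, and (R3) gives the second:
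\begin{equation}\label{eq:noise}
\langle u,Q_pu\rangle\le p^{c(D+1)}\|u\|^2,\qquad
\langle f,(I-Q_p)f\rangle\le Lq\,\cE(f).
\end{equation}

The operators $Q_p$ are positive semidefinite and increase with $p$. Also, $Q_1=I$ and $Q_0u=0$. Put $q_0=0$ and $q_s=\min\{1,2^{s-1}/(D+1)\}$ for $s\ge1$, stopping when $q_s=1$. The differences $\Delta_s=Q_{1-q_{s-1}}-Q_{1-q_s}$ are positive semidefinite. By Cauchy--Schwarz and \eqref{eq:noise},
\[
\|u\|^2=\langle f,u\rangle=\sum_s\langle f,\Delta_su\rangle
\le\|u\|\sum_s\bigl(Lq_s\,\cE(f)\,e^{-c(D+1)q_{s-1}}\bigr)^{1/2}
\le C\|u\|\Bigl(\frac{\cE(f)}{D+1}\Bigr)^{1/2}.\qedhere
\]
\end{proof}

The near monotonicity of $\nu$ is modeled on the spectral monotonicity of Klartag and Putterman for Gaussian observations of log-concave measures \cite{KP}. It is also related to the local-to-global arguments of \cite{KO,AL}.

Proposition~\ref{prop:jackson} shows that degree $O(\omega)$ suffices for states of energy $\omega$. To express the cost in terms of $k$, we must also show that there are many eigenvalues below $\omega$.

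\begin{proposition}\label{prop:count}
There is a constant $C_0$ such that $\omega_k\le C_0d_k$ for $2\le k\le n$.
\end{proposition}

\begin{proof}
Put $y_i=x_i-\E x_i$, so that $2b\le|y_i|\le2$. We first claim that
\begin{equation}\label{eq:moments}
\E(\mb v^*y)^{2D}\le(CND)^D\qquad\text{when }\|\mb v\|_\infty\le2.
\end{equation}
Reveal the spins one at a time. By \eqref{eq:cov}, at every stage some unrevealed spin has conditional covariance with $\mb v^*x$ of magnitude at most $2L$. Reveal such a spin next. The Doob martingale of $\mb v^*x$ then has increments of magnitude at most $4L/b$, and Azuma's inequality implies \eqref{eq:moments}.

For $1\le D\le N$, choose $D$ disjoint blocks of $\lfloor N/D\rfloor$ indices. For each set $S$ containing exactly one index from each block and no others, let $y_S=\prod_{i\in S}y_i$ and $u_S=y_S/\|y_S\|$. We have $|\partial_iy_S|\le|y_S|/(2b)$ for $i\in S$, and the other derivatives vanish. By \eqref{eq:forms}, $\langle u_S,\cL u_S\rangle\le C_1D$.

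Let $\varrho$ be the average of the orthogonal projections onto the functions $u_S$. Take an independent copy $y'$ of $y$, and let $z_a$ be the average of $y_iy_i'$ over block $a$. Then
\[
\tr\varrho^2=\operatorname*{avg}_{S,S'}\langle u_S,u_{S'}\rangle^2
\le(2b)^{-4D}\,\E\prod_{a=1}^Dz_a^2
\le(2b)^{-4D}\,\E\Bigl(\frac1D\sum_{a=1}^D|z_a|\Bigr)^{2D}.
\]
Bound the last expectation by a sum over the $2^D$ possible signs of the $z_a$. Condition on $y'$ and apply \eqref{eq:moments}. Since $D\lfloor N/D\rfloor\ge N/2$, this gives $\tr\varrho^2\le(CD/N)^D$.

Let $\Pi$ be the spectral projection of $\cL$ onto $[0,2C_1D]$. Markov's inequality gives $\tr(\varrho\Pi)\ge\frac12$, so $\operatorname{rank}(\Pi)\tr\varrho^2\ge\frac14$. Hence, for some $C_2\ge1$,
\[
\#\{j:\omega_j\le2C_1D\}\ge\bigl(N/(C_2D)\bigr)^D.
\]
Write $d=d_k$. If $N/d\ge4eC_2^2$, take $D=2d$. The count is then at least $(eN/d)^d\ge n_d\ge k$, so $\omega_k\le4C_1d$. Otherwise, $\omega_k\le2LN\le8eLC_2^2d$.
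\end{proof}

Lastly, the monomial basis is at worst polynomially ill-conditioned.

\begin{lemma}\label{lem:basis}
Let $D\le N$ and $f=\sum_{|S|\le D}\mb w_S\chi_S$. Then $\|\mb w\|_2^2\le\Gamma\|f\|^2$, where $\Gamma=\ell^2(2/b)^D\le\ell^C$.
\end{lemma}

\begin{proof}
The derivative $\partial_Sf=(\prod_{i\in S}\partial_i)f$ is a signed uniform average of $f$ over $x_S$. Each value of $x_S$ has conditional probability at least $b^{|S|}$, so $\|\partial_Sf\|^2\le(2b)^{-|S|}\|f\|^2$. For any $x$, the expansion
\[
f(x')=\sum_{|S|\le D}\partial_Sf(x)\prod_{i\in S}(x'_i-x_i)
\]
shows that $\|\mb w\|_1\le\sum_{|S|\le D}2^{|S|}|\partial_Sf(x)|$. Averaging over $x$ gives $\|\mb w\|_1\le\ell(2/b)^{D/2}\|f\|$. The bound on $\Gamma$ follows from $2^D\le\ell$.
\end{proof}

\subsection{Analysis of the eigenvalue estimator}

The matrix $\mb J$ can be nearly singular, so a perturbation bound involving its condition number would not suffice. The next proposition avoids that condition number. It is a noise-tolerant counterpart of the min--max bound in \cite[Section 5.1]{GWBW}. A related analysis, with thresholding in place of a shift, appears in \cite{ELN}.

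\begin{proposition}\label{prop:ritz}
Let $\mb T$ be self-adjoint on $L^2(\pi)$ with eigenvalues $1\ge\lambda_1\ge\dots\ge\lambda_n\ge\frac12$. Let $\cH$ be the span of its first $k_*\ge k$ eigenfunctions, and suppose that the other eigenvalues are at most $\lambda_*>0$. Assume that
\begin{equation}\label{eq:angle}
\|v-P_Dv\|^2\le\tfrac12\|v\|^2\qquad\text{for all }v\in\cH.
\end{equation}
If the symmetric matrices $\widehat{\mb J},\widehat{\mb K}$ approximate \eqref{eq:JK} with entrywise error at most $\eta>0$, and $\sigma=3\ell\eta$, then
\[
0\le\lambda_j-\hat\lambda_j\le\frac{\lambda_*^t+10\Gamma\ell\eta}{\lambda_j^t},\qquad1\le j\le k.
\]
\end{proposition}

\begin{proof}
Both error matrices have spectral norm at most $\ell\eta$. Thus $\mb M=\widehat{\mb J}+\sigma\mb I$ is positive definite, with
\[
\mb J+2\ell\eta\,\mb I\preceq\mb M\preceq\mb J+4\ell\eta\,\mb I.
\]
If the function $\mb U\mb w$ is orthogonal to the first $j-1$ eigenfunctions, then
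\[
\mb w^*\widehat{\mb K}\mb w\le\lambda_j\mb w^*\mb J\mb w+\ell\eta\|\mb w\|_2^2\le\lambda_j\mb w^*\mb M\mb w.
\]
These vectors $\mb w$ form a subspace of codimension at most $j-1$. The min--max principle gives $\hat\lambda_j\le\lambda_j$.

For the other direction, \eqref{eq:angle} says that $P_\cH P_DP_\cH\succeq\frac12I$ on $\cH$. Therefore
\[
u=P_D\bigl(P_\cH P_DP_\cH|_\cH\bigr)^{-1}v
\]
depends linearly on $v\in\cH$ and satisfies $P_\cH u=v$ and $\|u\|^2\le2\|v\|^2$. Write $u=\mb U\mb w$. As $v$ ranges over the span of the first $j$ eigenfunctions, $\mb w$ ranges over a $j$-dimensional subspace. For $\|v\|=1$, we have $\|u-v\|\le1$ and $\|\mb w\|_2^2\le2\Gamma$. With $a=\langle v,\mb T^tv\rangle\ge\lambda_j^t$, it follows that
\[
\mb w^*\widehat{\mb K}\mb w\ge\lambda_ja-2\Gamma\ell\eta,\qquad
a\le\mb w^*\mb M\mb w\le a+\lambda_*^t+8\Gamma\ell\eta.
\]
The Rayleigh quotient on this subspace is at least $\lambda_j-(\lambda_*^t+10\Gamma\ell\eta)/\lambda_j^t$. A second application of the min--max principle completes the proof.
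\end{proof}

We now choose the parameters. The exponential propagator in the next statement is used in Section~\ref{sec:tfim}.

\begin{corollary}\label{cor:params}
Let $\mb T=\mb I-\varepsilon\cL$ or $\mb T=e^{-\varepsilon\cL}$, and let $k,\delta,\zeta$ be as in Theorem~\ref{thm:main}. One can choose $D$, $t$, and $\eta$, depending only on $L,\zeta,N,k,\delta$, with
\[
\ell\le(Nk)^C,\qquad t\le CN\log(2N/\delta),\qquad\eta^{-1}\le(Nk)^C\delta^{-1-\zeta/4},
\]
such that entrywise errors at most $\eta$ and the shift $\sigma=3\ell\eta$ give $0\le\lambda_j-\hat\lambda_j\le\varepsilon\delta/2$ for all $j\le k$.
\end{corollary}

\begin{proof}
Set $R=4/\zeta$, $\bar\omega=C_0d_k\ge\omega_k$, and $\omega_*=2(R+1)\bar\omega$. Let $\cH$ be the spectral subspace of $\cL$ for $[0,\omega_*]$. By \eqref{eq:forms} and Proposition~\ref{prop:jackson}, condition \eqref{eq:angle} holds with $D=\min\{N,C_3d_k\}$ for an integer $C_3=C_3(L,\zeta)$. A set of size at most $D$ is a union of $C_3$ sets of size at most $d_k$. Hence
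\[
\ell\le n_{d_k}^{C_3}\le\bigl((N+1)n_{d_k-1}\bigr)^{C_3}\le\bigl((N+1)k\bigr)^{C_3}.
\]

For either propagator, $\lambda_j\ge\frac12$ and $e^{-2\varepsilon\omega_j}\le\lambda_j\le e^{-\varepsilon\omega_j}$. Proposition~\ref{prop:ritz}, with $\lambda_*=e^{-\varepsilon\omega_*}$, bounds the error by
\[
e^{-2R\varepsilon\bar\omega t}+10\Gamma\ell\eta\,e^{2\varepsilon\bar\omega t}.
\]
Each term is at most $\varepsilon\delta/4$ if
\[
t=\Bigl\lceil\frac{\log(4/(\varepsilon\delta))}{2R\varepsilon\bar\omega}\Bigr\rceil,\qquad
\eta=\frac{\varepsilon\delta}{40\Gamma\ell}\,e^{-2\varepsilon\bar\omega t}.
\]
Since $1\le d_k\le N$, we have $c/N\le\varepsilon\bar\omega\le C$ and $e^{2\varepsilon\bar\omega t}\le C(\varepsilon\delta)^{-1/R}$. The stated bounds follow.
\end{proof}

\subsection{Analysis of stochastic compression}

The following estimate uses the martingale argument that is standard for these iterations \cite{LW,WW}.

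\begin{proposition}\label{prop:var}
In one run of Algorithm~\ref{alg:main}, every recorded entry has variance at most $2(t_0+t+1)/m$. Its mean differs from the corresponding entry of \eqref{eq:JK} by at most $b^{-N/2}e^{-2\varepsilon t_0/L^2}$.
\end{proposition}

\begin{proof}
The covariance matrix of the sampling indicators has zero row sums and nonpositive off-diagonal entries. For any numbers $a_x$,
\[
\Var\Bigl(\sum_xa_x\xi_x\Bigr)=-\frac12\sum_{x\ne y}\Cov(\xi_x,\xi_y)(a_x-a_y)^2
\le2\max_xa_x^2\sum_x\Var\xi_x.
\]
Using $\sum_x\Var\xi_x\le m$ and $\theta\le\|\mb z\|_1/m$, we obtain
\[
\Var\bigl(\mb u^*\Phi(\mb z)\bigr)\le2\|\mb u\|_\infty^2\|\mb z\|_1^2/m.
\]

Each iterate column is obtained from a basis vector by compressions and by multiplications with $\mb A$ or $\operatorname{diag}(\chi_S)$. None of these operations increases the $1$-norm. A recorded entry minus its mean is therefore a sum of at most $t_0+t+1$ martingale differences $\mb u^*(\Phi(\mb z)-\mb z)$, where $\mb u$ is deterministic, $\|\mb u\|_\infty\le1$, and $\|\mb z\|_1\le1$. This proves the variance bound.

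By unbiasedness, the error in the mean is at most $\|\mb A^{t_0}\mb e_x-\pi\|_1$, where $\mb e_x$ is the starting vector. Reversibility and Cauchy--Schwarz bound this by $\pi(x)^{-1/2}\lambda_2^{t_0}$. Now use $\pi(x)\ge b^N$ and \eqref{eq:forms}.
\end{proof}

\subsection{Analysis of randomized subspace iteration}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $D,t,\eta,\sigma$ from Corollary~\ref{cor:params}. Choose $t_0\le CN(N+\log\eta^{-1})$ so that the bias in Proposition~\ref{prop:var} is at most $\eta/2$, and set
\[
M=160\,\ell^2(t_0+t+1)\,\eta^{-2}.
\]
Suppose that $mr\ge M$. By Chebyshev's inequality and a union bound, all $2\ell^2$ averages lie within $\eta/2$ of their means with probability at least $9/10$. Symmetrization does not increase the largest entrywise error. On this event, Corollary~\ref{cor:params} gives $0\le\hat\omega_j-\omega_j\le\delta/2$ for all $j\le k$.

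Every iterate column has at most $m(N+1)$ nonzero entries. Compressing it, multiplying by $\mb A$, or taking its inner product with a monomial costs $m\operatorname{poly}(N)$ operations. If $m\le M$ and $r=\lceil M/m\rceil$, then $mr\le2M$. The total cost is at most
\[
M(t_0+t+1)\,\ell^2\operatorname{poly}(N)\le(Nk)^C\delta^{-2-\zeta/2}\log^2(2/\delta).
\]
Increasing $C$ gives the stated bound.
\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Relaxation rates of classical spin systems}

Let $\pi(x)\propto\exp(\frac12x^*\mb Gx+\mb h^*x)$, where $\mb G$ is symmetric with zero diagonal and $|\mb h_i|+\sum_j|\mb G_{ij}|$ is bounded by a constant. The heat-bath and Metropolis rates are explicit, and (R1) and (R2) hold. Condition (R3) is known, with a constant independent of $N$, in each of the following cases:
\begin{itemize}
\item the eigenvalues of $\mb G$ lie in an interval of fixed length less than one \cite{EKZ};
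\item $\mb G$ is $\beta$ times the adjacency matrix of a graph of maximum degree $\Delta\ge3$, where $\beta$ and $\Delta$ are fixed, $(\Delta-1)\tanh|\beta|<1$, and the field is uniform \cite{CLV}.
\end{itemize}
Theorem~\ref{thm:main} therefore computes the $k$ slowest relaxation rates in polynomial time. Since $\omega_2\ge2L^{-2}$, it also gives relative accuracy. The case $k=2$ is a fully polynomial randomized approximation scheme for the spectral gap.

\subsection{Excited states of quantum ferromagnets}\label{sec:tfim}

Let $X_i$ flip spin $i$ and let $Z_i$ multiply by $x_i$. Consider
\begin{equation}\label{eq:tfim}
\mb H=-\sum_{i<j}\mb G_{ij}Z_iZ_j-\sum_ih_iX_i,\qquad
\mb G_{ij}\ge0,\quad\sum_j\mb G_{ij}\le1,\quad0<h_i\le1,
\end{equation}
with $\mb G$ symmetric and zero on the diagonal. The upper bounds fix the unit of energy. The interaction graph is arbitrary, and the ground state is unknown.

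\begin{theorem}\label{thm:tfim}
For every $\gamma>0$, there is a constant $C$ and a classical randomized algorithm with the following property. Given \eqref{eq:tfim} with $E_2-E_1\ge\gamma$, an integer $2\le k\le2^N$, and $0<\delta<1$, it estimates all of $E_1,\dots,E_k$ to within $\delta$, with probability at least $2/3$, in time $(Nk/\delta)^C$.
\end{theorem}

We use three published facts.
\begin{enumerate}
\item[(F1)] Let $\mu$ be a finite ferromagnetic Ising measure with zero field. Obtain $\mu'$ by decreasing couplings while keeping them nonnegative, adding arbitrary fields, and fixing any spins. Then $0\le\Cov_{\mu'}\le\Cov_\mu$ entrywise. The lower bound is the FKG inequality. The upper bound combines the inequality of Ding, Song, and Sun \cite{DSS}, which removes the fields, with Griffiths' inequality. See \cite{FV} for the two classical inequalities.
\item[(F2)] Such a measure $\mu$ can be sampled to total variation error $\eta$ in time polynomial in its size and $1/\eta$ \cite{JS,RW}.
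\item[(F3)] The ground energy of \eqref{eq:tfim} can be estimated to within $\delta$, with probability at least $9/10$, in time polynomial in $N$ and $1/\delta$ \cite{Bravyi}.
\end{enumerate}

The main step is to show that the gap alone implies regularity. Our proof of (R3) adapts the use of (F1) by Bauerschmidt and Dagallier \cite{BD} to a path measure, in the stochastic localization form of \cite{EKZ,CE}.

\begin{proposition}\label{prop:regular}
If \eqref{eq:tfim} has $\omega_2\ge\gamma$, then it is $L$-regular for some $L$ depending only on $\gamma$.
\end{proposition}

\begin{proof}
By symmetry, $\E x=0$. Also, $\E c_i=h_i\sum_x\psi(x)\psi(x^i)\le h_i$. Applying the gap inequality to $\mb a^*x$ gives $\gamma\,\E(\mb a^*x)^2\le2\sum_ih_i\mb a_i^2$. With $\mb C=\Cov_\pi(x)$, we conclude that
\begin{equation}\label{eq:equal}
h_i\ge\gamma/2,\qquad\|\mb C\|_2\le2/\gamma.
\end{equation}

\emph{Condition (R1).} Put $V(x)=\frac12x^*\mb Gx$, so that $|V(x)-V(x^i)|\le2$. Fix $i$ and let $R=1+2/h_i$. Suppose that $v\ge0$ and that $\Delta(x)=Rv(x)-v(x^i)\ge0$ for all $x$. For $v'=(\mb I-s\mb H)v$, direct expansion gives
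\[
Rv'(x)-v'(x^i)\ge\bigl(1+sV(x^i)-sh_iR\bigr)\Delta(x)+s\bigl(h_i(R^2-1)-2R\bigr)v(x).
\]
This is nonnegative for small $s>0$, because $h_i(R^2-1)=2R+2$. Power iteration from the constant vector therefore preserves these inequalities. In the limit, $\psi(x^i)/\psi(x)\le R\le1+4/\gamma$ for all $x$. Together with \eqref{eq:equal}, this proves (R1) and bounds the conditional probabilities below by some $b_0=b_0(\gamma)>0$.

\emph{The path measure.} For $\tau>0$, let
\[
\mb F=e^{\tau V/2}\,e^{\tau\sum_ih_iX_i}\,e^{\tau V/2}.
\]
On periodic sequences $y=(y_0,\dots,y_{P-1})$ of configurations, define $\mu(y)\propto\prod_a\mb F_{y_a,y_{a+1}}$. This is a zero-field ferromagnetic Ising measure. Its couplings are $\tau\mb G_{ij}$ within each time slice and $\frac12\log\coth(\tau h_i)$ between consecutive copies of spin $i$. We let $P\to\infty$ and then $\tau\to0$, keeping $\mb H$ fixed. Since $\mb F=\mb I-\tau\mb H+O(\tau^2)$, the law of $y_0$ tends to $\pi$.

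Let $\mb\Sigma$ be the covariance matrix of all $NP$ spins. Let $\vartheta<1$ be the ratio of the two largest eigenvalues of $\mb F$, and let $\mb C_\tau$ be the spin covariance under its squared leading eigenvector. The block of $\mb\Sigma$ at time separation $a$ has entries
\[
\tr(Z_i\mb F^aZ_j\mb F^{P-a})/\tr\mb F^P.
\]
Split each power of $\mb F$ into its leading spectral part and the remainder. The term with two leading parts vanishes by spin-flip symmetry. The block thus has norm at most $\|\mb C_\tau\|_2(\vartheta^a+\vartheta^{P-a})+Nn\vartheta^P$. Since $\mb\Sigma$ is block circulant, its norm is at most the sum of these bounds. Now $\mb C_\tau\to\mb C$ and $(1-\vartheta)/\tau\to\omega_2$, so
\begin{equation}\label{eq:suscept}
\limsup_{\tau\to0}\ \limsup_{P\to\infty}\ \tau\|\mb\Sigma\|_2\le4/\gamma^2.
\end{equation}

\emph{Condition (R2).} Fix all spins of $x$ except $x_i$ and $x_j$, and denote their conditional probabilities by $p_{\pm\pm}\ge b_0^2$. Applying (F1) to $\mu$ and passing to the limit shows that their conditional covariance satisfies
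\[
0\le4(p_{++}p_{--}-p_{+-}p_{-+})\le\mb C_{ij}.
\]
Because $e^{4W_{ij}}=p_{++}p_{--}/(p_{+-}p_{-+})$, we obtain $0\le W_{ij}\le\mb C_{ij}/(16b_0^4)$. Entrywise domination of nonnegative matrices implies domination of their spectral norms. Thus (R2) follows from \eqref{eq:equal}.

\emph{Condition (R3).} Let $\mu_0$ be $\mu$ conditioned on the spins of $y_0$ in $S$, and let $f$ be a function of $y_0$. Let $\mb Q$ be block diagonal, with block $\tau(\mb I+\mb G)$ on each slice. Then $0\preceq\mb Q\preceq2\tau\mb I$. Draw $y$ from $\mu_0$ and observe
\[
\Xi_s=s\,\mb Q^{1/2}y+\mathsf B_s,\qquad0\le s\le1,
\]
where $\mathsf B$ is an independent standard Brownian motion. The posterior law is
\[
\mu_s(y)\propto\mu_0(y)\exp\bigl(\Xi_s^*\mb Q^{1/2}y-\tfrac s2\,y^*\mb Qy\bigr).
\]
Its couplings within a slice are $(1-s)\tau\mb G_{ij}$. By (F1), $\|\Cov_{\mu_s}(y)\|_2\le\|\mb\Sigma\|_2$.

By It\^o's formula, the martingale $\E_{\mu_s}f$ has diffusion coefficient $\mb Q^{1/2}\Cov_{\mu_s}(y,f)$. Averaging over the observations, we get
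\[
\frac d{ds}\,\E\Var_{\mu_s}f=-\E\bigl\|\mb Q^{1/2}\Cov_{\mu_s}(y,f)\bigr\|_2^2
\ge-2\tau\|\mb\Sigma\|_2\;\E\Var_{\mu_s}f.
\]
Under $\mu_1$, the paths of different spins are independent, so the coordinates of $y_0$ are independent. The Efron--Stein inequality gives $\Var_{\mu_1}f\le\sum_{i\notin S}\E_{\mu_1}(\partial_if)^2$. The average of $\mu_1$ is $\mu_0$, and hence
\[
\Var_{\mu_0}f\le e^{2\tau\|\mb\Sigma\|_2}\sum_{i\notin S}\E_{\mu_0}(\partial_if)^2.
\]
Passing to the limit and using \eqref{eq:suscept} proves (R3) with constant $e^{8/\gamma^2}$.
\end{proof}

The rates $c_i(x)$ are not explicit for this model. We therefore estimate the matrices \eqref{eq:JK} by sampling the path measure.

\begin{proof}[Proof of Theorem~\ref{thm:tfim}]
Apply Proposition~\ref{prop:regular} and Corollary~\ref{cor:params}, with $\mb T=e^{-\varepsilon\cL}$ and $\zeta=1$. Writing $Z_S=\prod_{i\in S}Z_i$, the required entries are
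\begin{equation}\label{eq:corr}
\psi^*Z_S\,e^{-u(\mb H-E_1\mb I)}Z_{S'}\psi,\qquad u\in\{t\varepsilon,(t+1)\varepsilon\}.
\end{equation}

Choose $\tau$ so that $\varepsilon/\tau$ is an integer and $N^2\tau\le c$. Expanding the exponentials and the logarithm gives $\mb F=e^{-\tau\mb H_\tau}$, with $\mb H_\tau$ symmetric and $\|\mb H_\tau-\mb H\|_2\le CN^2\tau$. For small $c$, the matrix $\mb H_\tau$ has gap at least $\gamma/2$, and its ground energy and ground state are within $CN^2\tau$ of those of $\mb H$. Let $\mb H'$ be $\mb H_\tau$ shifted to have ground energy zero. For $P\tau>u$,
\[
\E_\mu\bigl[\chi_S(y_0)\chi_{S'}(y_{u/\tau})\bigr]
=\frac{\tr\bigl(Z_Se^{-u\mb H'}Z_{S'}e^{-(P\tau-u)\mb H'}\bigr)}{\tr e^{-P\tau\mb H'}}.
\]
For $s>0$, the matrix $e^{-s\mb H'}$ is within $ne^{-\gamma s/2}$ of its ground-state projection in trace norm. Duhamel's formula gives $\|e^{-u\mb H'}-e^{-u(\mb H-E_1\mb I)}\|_2\le CuN^2\tau$. The displayed expectation therefore differs from \eqref{eq:corr} by at most
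\[
C(1+u)N^2\tau+C\,2^Ne^{-\gamma(P\tau-u)/2}.
\]
This is at most $\eta/4$ for values of $1/\tau$ and $P$ that are polynomial in $N$, $t$, and $1/\eta$.

Use (F2) to draw $\lceil80\ell^2/\eta^2\rceil$ independent paths, each with total variation error at most $\eta/8$. The empirical averages have bias at most $\eta/2$. By Chebyshev's inequality, all $2\ell^2$ of them have error at most $\eta$ with probability at least $9/10$. Symmetrize and solve \eqref{eq:pencil}. Corollary~\ref{cor:params} gives $0\le\lambda_j-\hat\lambda_j\le\varepsilon\delta/2$, and in particular $\hat\lambda_j\ge e^{-1/2}-\frac1{16}>\frac12$. Hence $-\varepsilon^{-1}\log\hat\lambda_j$ is within $\delta$ of $\omega_j$ for every $j\le k$. Add the estimate of $E_1$ from (F3) and replace $\delta$ by $\delta/2$. Every step takes time polynomial in $Nk/\delta$.
\end{proof}

Propositions~\ref{prop:jackson} and~\ref{prop:regular} also describe the excited states themselves. Every unit state with mean excitation energy at most $\omega$ lies within distance $\eta$ of a state $f(Z_1,\dots,Z_N)\psi$, where $f$ is a polynomial of degree at most $C\omega/\eta^2$. This degree is independent of $N$ and of the graph.

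\section{Discussion}\label{sec:disc}

For the systems studied here, the changing signs of excited states impose only a polynomial cost. Low-degree polynomials capture every state up to a fixed multiple of the target energy, and the number of monomials required is polynomial in $N$ and $k$. With this much oversampling, subspace iteration converges before the statistical noise becomes large. The resulting dependence on accuracy is arbitrarily close to the optimal Monte Carlo rate.

The results have three limitations. First, the exponent $C$ produced by the proofs is large and deteriorates rapidly as $L$ grows or $\gamma$ shrinks. The bounds establish polynomial complexity, but they are not practical prescriptions for the parameters. Second, we analyze a restarted iteration. We do not prove ergodicity of the long-run, orthogonalized iteration of \cite{GWBW}. Third, the argument uses a positive ground state, so it does not cover general fermionic configuration interaction matrices.

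Proposition~\ref{prop:ritz} does not depend on how the two small matrices are estimated. Theorem~\ref{thm:tfim} therefore extends, for excitation energies, to any regular family whose imaginary-time correlations can be estimated in polynomial time. It would be useful to know which other gapped Hamiltonians are regular, and what should replace (R3) in an ordered phase.

\appendix
\section{Randomization is necessary and the rate is nearly optimal}\label{sec:lower}

Here a query returns one column of $\mb A$, as in Algorithm~\ref{alg:main}.

\begin{proposition}
Consider estimating $\omega_2$ for $50$-regular matrices with $N\ge2$. A deterministic algorithm with error at most $1/3$ needs more than $2^N/8$ queries in the worst case. For $\delta\le1/32$, a randomized algorithm with error at most $\delta$ and success probability $9/10$ needs $\Omega(\delta^{-2})$ queries for some $N=O(\log(1/\delta))$.
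\end{proposition}

\begin{proof}
Write $x=(x_1,y)$. Take $\pi$ uniform, $c_1(x)=w(y)\in\{1,2\}$, and $c_i=50$ for $i\ge2$. The matrix $\mb H=\cL$ is $50$-regular, and a query reveals one value of $w$. Let $\cL_0$ be the unit-rate flip operator on $y$, whose gap is $2$. On functions even in $x_1$, $\cL$ acts as $50\cL_0$. On odd functions it acts as $2w+50\cL_0$. Thus $\omega_2=\omega(w)\in[2,4]$ is the smallest eigenvalue of the latter operator.

Let $v$ be its positive eigenvector and $u$ the positive constant vector, both of unit Euclidean norm. Then
\[
\|v-u\|_2^2\le2\bigl(1-(u^*v)^2\bigr)\le v^*\cL_0v\le1/25.
\]
Suppose that a deterministic algorithm makes at most $2^N/8$ queries on $w\equiv1$, for which $\omega=2$. Change $w$ to $2$ at all unqueried points, which form at least three quarters of its domain. The output is unchanged, but now $\omega\ge2+2(\sqrt3/2-1/5)^2>2.8$. This proves the first claim.

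Next, let $w(y)=2$ independently with probability $p\in[\frac12,\frac34]$, and put $F(p)=\E\,\omega(w)$. Lowering $w(y)$ from $2$ to $1$ lowers $\omega$ by at least $2v(y)^2$. Consequently,
\[
F'(p)\ge\frac2p\,\E\sum_{y:\,w(y)=2}v(y)^2\ge2\bigl(\sqrt p-\tfrac15\bigr)^2\ge\tfrac12.
\]
The Feynman--Kac formula gives $v\le e^2e^{-50\cL_0}v$ entrywise. By Cauchy--Schwarz,
\[
v(y)^2\le e^4(e^{-100\cL_0})_{yy}\le e^4(2/3)^{N-1}.
\]
Changing $w(y)$ raises $\omega$ by at most $2v(y)^2$, so the Efron--Stein inequality yields
\[
\Var\omega(w)\le4\,\E\sum_yv(y)^4\le4e^4(2/3)^{N-1}.
\]

For a suitable $N=O(\log(1/\delta))$, we therefore have $|\omega(w)-F(p)|\le\delta/2$ with probability at least $9/10$. The values of $F$ at $\frac12$ and $\frac12+8\delta$ differ by at least $4\delta$. The algorithm thus distinguishes these two coin biases with probability at least $4/5$. Each new query supplies one independent toss, with relative entropy $O(\delta^2)$ between the two cases. Pinsker's inequality shows that $\Omega(\delta^{-2})$ queries are needed.
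\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AL} V. L. Alev and L. C. Lau, \emph{Improved analysis of higher order random walks and applications}, STOC, 2020.
\bibitem{ALVV} I. Arad, Z. Landau, U. Vazirani, and T. Vidick, \emph{Rigorous RG algorithms and area laws for low energy eigenstates in 1D}, Comm. Math. Phys., 356 (2017).
\bibitem{BD} R. Bauerschmidt and B. Dagallier, \emph{Log-Sobolev inequality for near critical Ising models}, Comm. Pure Appl. Math., 77 (2024).
\bibitem{Bravyi} S. Bravyi, \emph{Monte Carlo simulation of stoquastic Hamiltonians}, Quantum Inf. Comput., 15 (2015).
\bibitem{CB} D. M. Ceperley and B. Bernu, \emph{The calculation of excited state properties with quantum Monte Carlo}, J. Chem. Phys., 89 (1988).
\bibitem{CGMV} G. Chandrasekaran, J. Gaitonde, A. Moitra, and A. Vasilyan, \emph{Low-degree learning from localization schemes}, arXiv:2604.06109, 2026.
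\bibitem{CE} Y. Chen and R. Eldan, \emph{Localization schemes: A framework for proving mixing bounds for Markov chains}, FOCS, 2022.
\bibitem{CLV} Z. Chen, K. Liu, and E. Vigoda, \emph{Optimal mixing of Glauber dynamics: Entropy factorization via high-dimensional expansion}, STOC, 2021.
\bibitem{DT} J.-C. Deville and Y. Till\'e, \emph{Unequal probability sampling without replacement through a splitting method}, Biometrika, 85 (1998).
\bibitem{DSS} J. Ding, J. Song, and R. Sun, \emph{A new correlation inequality for Ising models with external fields}, Probab. Theory Related Fields, 186 (2023).
\bibitem{DJR} D. Dubhashi, J. Jonasson, and D. Ranjan, \emph{Positive influence and negative dependence}, Combin. Probab. Comput., 16 (2007).
\bibitem{EKZ} R. Eldan, F. Koehler, and O. Zeitouni, \emph{A spectral condition for spectral gap: Fast mixing in high-temperature Ising models}, Probab. Theory Related Fields, 182 (2022).
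\bibitem{ELN} E. N. Epperly, L. Lin, and Y. Nakatsukasa, \emph{A theory of quantum subspace diagonalization}, SIAM J. Matrix Anal. Appl., 43 (2022).
\bibitem{FK} \emph{Estimating the excited states of positive integral operators with Feynman--Kac particle models}, arXiv:2612.35950, 2026.
\bibitem{FV} S. Friedli and Y. Velenik, \emph{Statistical Mechanics of Lattice Systems}, Cambridge University Press, 2017.
\bibitem{GWBW} S. M. Greene, R. J. Webber, T. C. Berkelbach, and J. Weare, \emph{Approximating matrix eigenvalues by subspace iteration with repeated random sparsification}, SIAM J. Sci. Comput., 44 (2022); arXiv:2103.12109.
\bibitem{HMWW} N. Haj{\l}asz, C. Musco, J. Weare, and R. J. Webber, \emph{Dimension-independent eigenvalue approximation for sparse matrices}, arXiv:2610.14620, 2026.
\bibitem{JS} M. Jerrum and A. Sinclair, \emph{Polynomial-time approximation algorithms for the Ising model}, SIAM J. Comput., 22 (1993).
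\bibitem{JGL} S. P. Jordan, D. Gosset, and P. J. Love, \emph{Quantum-Merlin-Arthur-complete problems for stoquastic Hamiltonians and Markov matrices}, Phys. Rev. A, 81 (2010).
\bibitem{KO} T. Kaufman and I. Oppenheim, \emph{High order random walks: Beyond spectral gap}, Combinatorica, 40 (2020).
\bibitem{KP} B. Klartag and E. Putterman, \emph{Spectral monotonicity under Gaussian convolution}, Ann. Fac. Sci. Toulouse Math., 32 (2023).
\bibitem{LW} L.-H. Lim and J. Weare, \emph{Fast randomized iteration: Diffusion Monte Carlo through the lens of numerical linear algebra}, SIAM Rev., 59 (2017).
\bibitem{LuWang} J. Lu and Z. Wang, \emph{The full configuration interaction quantum Monte Carlo method through the lens of inexact power iteration}, SIAM J. Sci. Comput., 42 (2020).
\bibitem{LuscherWolff} M. L\"uscher and U. Wolff, \emph{How to calculate the elastic scattering matrix in two-dimensional quantum field theories by numerical simulation}, Nuclear Phys. B, 339 (1990).
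\bibitem{NB} M. P. Nightingale and H. W. J. Bl\"ote, \emph{Monte Carlo computation of correlation times of independent relaxation modes at criticality}, Phys. Rev. B, 62 (2000).
\bibitem{RW} D. Randall and D. Wilson, \emph{Sampling spin configurations of an Ising system}, SODA, 1999.
\bibitem{WW} J. Weare and R. J. Webber, \emph{Randomly sparsified Richardson iteration: A dimension-independent sparse linear solver}, arXiv:2309.17270.
\bibitem{VAC} R. J. Webber, E. H. Thiede, D. Dow, A. R. Dinner, and J. Weare, \emph{Error bounds for dynamical spectral estimation}, SIAM J. Math. Data Sci., 3 (2021).
\end{thebibliography}

\end{document}
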